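# Sequential Deployments for Nonparametric Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual risk minimization (CRM) learns a policy from one batch of logged bandit feedback. We determine how much is gained by deploying several logging policies in sequence, when the benchmark is the best Lipschitz policy from $p$-dimensional contexts to $k$-dimensional continuous actions. Contexts are i.i.d. from an arbitrary distribution, the expected loss is Lipschitz in the action, and no margin, convexity or error bound condition is imposed. With $n$ samples and $M$ deployments, the minimax excess risk is $n^{-1/(2+D_M)}$ up to logarithmic factors, where

$$D_M=\frac{p^M+p^{M-1}k+\dots+k^M}{p^{M-1}+p^{M-2}k+\dots+k^{M-1}}.$$

Every additional deployment thus improves the exponent, and the effective dimension falls from $p+k$ towards $\max(p,k)$. We also show that the minimax regret is $n^{(D+1)/(D+2)+o(1)}$ with $D=\max(p,k)$, whereas earlier guarantees had $p+k$ in place of $D$. For scalar contexts and actions, the regret drops from $n^{3/4}$ to $n^{2/3+o(1)}$, the rate of the problem without contexts. Our designs run in polynomial time.

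## 1. Introduction

Many decision systems choose a continuous action, such as a price or a dose, from the features of an individual, and observe the outcome of that action only. Counterfactual risk minimization (Bottou et al., 2013; Swaminathan & Joachims, 2015) learns a policy for such a system from the log of a randomized experiment. Flexible policies make this expensive. To compete up to $\varepsilon$ with all Lipschitz maps from $[0,1]^p$ to $[0,1]^k$, the standard design tries $\varepsilon^{-k}$ actions in each of $\varepsilon^{-p}$ regions and uses about $\varepsilon^{-(2+p+k)}$ samples.

Zenati et al. (2023) proposed to spread the experiment over several deployments, a scheme they named sequential counterfactual risk minimization (SCRM). They proved fast rates under a Hölderian error bound, which requires every nearly optimal policy to be close to an optimal one in chi-square divergence. Their work raises three basic questions. Is redeployment provably better than the best single experiment? Does it help without an error bound? What is each additional deployment worth?

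We answer these questions for Lipschitz policies by finding the minimax exponent of the excess risk for every number of deployments. The exponents are all distinct. In the limit, the dimensions of contexts and actions no longer add, and only the larger one matters. We obtain the same reduction for the cumulative regret, which improves on the known guarantees even for algorithms that update their policy after every sample.

The gain comes from the fact that rating a region of actions is cheaper than learning how to act in it. A Lipschitz policy sends nearby contexts to a common region, so these contexts can divide among themselves the work of rating the candidate regions. We implement this with a logging policy in which each group of contexts ranks the candidates at random, and with a multilevel estimator that combines a few accurate measurements with many rough ones. Each deployment then settles one scale of the policy. A matching lower bound shows that no design can move through the scales faster.

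## 2. Related Work

Offline policy learning with continuous actions was studied by Kallus & Zhou (2018), and sequential designs for counterfactual learning were advocated by Bottou et al. (2013). Girard et al. (2025) extended the fast rates of Zenati et al. (2023) to nonparametric classes and to updates after every round. Both analyses rely on the chi-square error bound, which fails for the deterministic policies considered here.

The closest results concern contextual bandits with continuous actions. When the loss is jointly Lipschitz and the best action varies arbitrarily with the context, the optimal regret exponent is $(p+k+1)/(p+k+2)$ (Lu et al., 2010; Slivkins, 2014). Against Lipschitz policies, Cesa-Bianchi et al. (2017) obtain this exponent for $k=1$ with adversarial data, and improve it using feedback richer than bandit feedback. The same exponent follows by discretization from the bound $\sqrt{Kn\log N}$ for $K$ actions and $N$ policies (Auer et al., 2002; Agarwal et al., 2014), and from its smoothed version (Krishnamurthy et al., 2020). To our knowledge, no smaller worst-case exponent was known under bandit feedback, even for i.i.d. contexts. Without contexts, the exponent for scalar actions is $2/3$ (Kleinberg & Leighton, 2003; Kleinberg, 2004).

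In batch bandits (Perchet et al., 2016; Gao et al., 2019; Jiang & Ma, 2025), additional batches lower the regret by discarding poor actions earlier. In our problem they also lower the minimax excess risk of the final policy. A polynomial advantage of adaptive over fixed designs is known for a specially constructed action set in linear bandits (Maiti et al., 2026).

Our method borrows several ideas. That an optimal value can be cheaper to estimate than an optimal rule was shown by Kong et al. (2020) for linear contextual bandits and by Backurs et al. (2020) for Lipschitz regression. We estimate a dynamic program by subsampling, as do Kearns et al. (2002). The closest antecedent is the precision sampling of Andoni et al. (2010, 2011), who evaluate a tree of minima and sums with randomly assigned accuracies in order to approximate edit distance. Our telescoping estimator is a form of multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015), and sampling inversely to a rank appears in Abbasi-Yadkori et al. (2018). The regret analysis uses threshold sampling (Duffield et al., 2005) and geometrically growing batches as in SCRM.

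## 3. Sequential Policy Learning with Continuous Actions

This section sets up the problem and illustrates why a second deployment helps.

**Notations.** We write $[\kappa]=\{1,\dots,\kappa\}$ and $\|\cdot\|$ for the sup norm. Inequalities between vectors are coordinatewise. The symbol $\lesssim$ hides factors that depend only on $p$, $k$ and $M$. Throughout, $n\ge2$.

### 3.1 Background

Contexts are drawn independently from an unknown distribution $P$ on $\mathcal X=[0,1]^p$, and actions lie in $\mathcal A=[0,1]^k$. Taking action $a$ in context $x$ produces a loss $y\in[-1,0]$, drawn from a fixed unknown distribution with mean $\ell(x,a)$. The risk of a possibly stochastic policy is

$$L(\pi)=\mathbb E_{x\sim P,\;a\sim\pi(\cdot|x)}[\ell(x,a)].$$

The benchmark is $L^*=\inf_{\pi\in\Pi}L(\pi)$, where $\Pi$ is the set of 1-Lipschitz maps from $\mathcal X$ to $\mathcal A$. We make one assumption, a version of the semi-Lipschitz condition of Cesa-Bianchi et al. (2017).

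**Assumption 3.1 (One-sided Lipschitz loss).** For all $x$ and all $a'\le a$, we have $\ell(x,a')\le\ell(x,a)+\|a-a'\|$.

This holds whenever $\ell$ is 1-Lipschitz in the action. It also holds in personalized pricing, where $y=-a\mathbf 1\{a\le v\}$, for every joint distribution of the context and the valuation $v$. No regularity in $x$ is needed, and the best unrestricted policy may lie outside $\Pi$.

### 3.2 Sequential Designs

A design with $M$ deployments proceeds as follows. At step $m$, it uses the earlier batches and its own randomness to choose a stochastic policy $\pi_m$ and a batch size $n_m$. It then collects $n_m$ independent observations $(x,a,y)$ under $\pi_m$, and may record the random draws that produced each action. The sizes satisfy $\sum_m n_m\le n$. At the end it returns a policy $\hat\pi$. Neither $\pi_m$ nor $\hat\pi$ has to belong to $\Pi$.

The case $M=1$ is CRM with a freely chosen logging policy. We write $M=\infty$ when the number of deployments is unrestricted.

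**Definition 3.1 (Minimax Excess Risk and Regret).** With suprema over all problems satisfying Assumption 3.1, let

$$\mathcal E_M(n)=\inf\sup\ \mathbb E\big[L(\hat\pi)-L^*\big],\qquad \mathcal R(n)=\inf\sup\ \mathbb E\Big[\sum_m n_m\big(L(\pi_m)-L^*\big)\Big].$$

The first infimum is over designs with $M$ deployments. The second is over all designs that collect exactly $n$ samples.

**Example 3.1 (Two deployments in dimension one).** Let $p=k=1$, and cut both axes into $N=1/\varepsilon$ intervals. Testing one action on one context interval to accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ samples. A single deployment performs all $N^2$ tests.

Now group the context intervals into blocks of $\sqrt N$. On a block, a Lipschitz policy stays within one of about $\sqrt N$ overlapping bands, each containing about $\sqrt N$ actions. In a first deployment, each interval searches one random band and rates it on behalf of its block. In a second deployment, every interval searches the band with the best rating. This takes about $N^{3/2}$ tests.

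The example is only a sketch, because the few intervals that search a band may differ from the rest of their block by much more than $\varepsilon$. The next section removes this obstacle.

## 4. Convergence Guarantees for Nested Policies

We first study policies that select an action digit by digit, with later digits depending on finer information about the context. Assumption 3.1 is not used in this section.

### 4.1 Nested policies

**Definition 4.1 (Nested Class).** A nested class of depth $M$ is specified by:

- finite partitions $\mathcal C_0=\{\mathcal X\},\mathcal C_1,\dots,\mathcal C_M$, where each cell of $\mathcal C_{m-1}$ is the union of at most $B_m$ cells of $\mathcal C_m$, called its children;
- powers of two $\kappa_1,\dots,\kappa_M\ge2$ such that $\kappa_m\ge B_{m+1}$ for $m<M$;
- a map $a:[\kappa_1]\times\dots\times[\kappa_M]\to\mathcal A$.

A nested policy attaches a digit in $[\kappa_m]$ to each cell of $\mathcal C_m$. At $x$ it plays $a(j_1,\dots,j_M)$, where $j_m$ is the digit of the cell of $\mathcal C_m$ containing $x$. The smallest risk of a nested policy is denoted $L_{\rm nest}$.

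Cells of $\mathcal C_M$ are called leaves. Let $K_m=\kappa_m\cdots\kappa_M$ and $\Gamma=B_1K_1$. The condition $\kappa_m\ge B_{m+1}$ gives

$$|\mathcal C_m|\,K_m\le\Gamma\qquad(1\le m\le M).\tag{1}$$

Trying every action on every leaf takes $|\mathcal C_M|K_1$ tests. We will reduce this to $\Gamma$, as if the policies were constant on the cells of the coarsest partition $\mathcal C_1$.

A word is a sequence of initial digits, and $ji$ is the word $j$ followed by the digit $i$. For $C\in\mathcal C_m$, a word $j$ of length $m-1$ and $i\in[\kappa_m]$, define

$$U(C,ji)=\begin{cases}\mathbb E\big[\mathbf 1\{x\in C\}\,\ell(x,a(ji))\big]&\text{if }m=M,\\ \sum_{C'\text{ child of }C}V(C',ji)&\text{if }m<M,\end{cases}\qquad V(C,j)=\min_iU(C,ji).\tag{2}$$

Then $L_{\rm nest}=\sum_{C\in\mathcal C_1}V(C,\emptyset)$.

### 4.2 Ranked exploration and multilevel estimation

Let $\Lambda$ be the smallest odd integer above $c_M\log n$, where $c_M$ is large enough that, for all $n\ge2$,

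$$\Lambda\ge80\log n\qquad\text{and}\qquad(2\Lambda^2)^M\le e^{\Lambda/16}.$$

We define recursively an experiment $\mathsf E(C,j,s)$, for $C\in\mathcal C_m$, a word $j$ of length $m-1$ and a rate $s>0$. It receives a Poisson sample of contexts with intensity $sP$ restricted to $C$, and assigns an action to each. It returns estimates $\hat U(C,ji)$ for $i\in[\kappa_m]$, together with $\hat V(C,j)=\min_i\hat U(C,ji)$. Each $\hat U(C,ji)$ is the median of $\Lambda$ replicates $\hat U_\nu(C,ji)$.

**At a leaf ($m=M$).** Each context draws $(\nu,i)$ uniformly from $[\Lambda]\times[\kappa_M]$ and receives the action $a(ji)$. The replicate $\hat U_\nu(C,ji)$ is $\Lambda\kappa_M/s$ times the sum of the losses of the contexts that drew $(\nu,i)$.

**At an inner cell ($m<M$).** Write $\kappa_m=2^J$. For each child $C'$ and each $\nu\in[\Lambda]$, draw an independent uniform ranking of $[\kappa_m]$. A context in $C'$ draws $\nu\in[\Lambda]$ and $l\in\{0,\dots,J\}$ uniformly, and then draws $i$ uniformly among the first $2^l$ digits of the ranking of $(C',\nu)$. It is passed to a subexperiment indexed by $(C',i,\nu,l)$, which is an independent copy of

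$$\mathsf E(C',ji,s_l),\qquad s_l=\frac{s}{\Lambda(J+1)2^l}.$$

For given $i$ and $\nu$, let $v_l(C')$ be the estimate $\hat V(C',ji)$ returned by this subexperiment. We set

$$\hat U_\nu(C,ji)=\sum_{C'}\Big[v_J(C')+\sum_{l=0}^{J-1}2^{J-l}\,\mathbf 1\{\operatorname{rank}_{C',\nu}(i)\le2^l\}\,\big(v_l(C')-v_{l+1}(C')\big)\Big].\tag{3}$$

Only subexperiments that are actually run appear in (3). All rankings can be drawn in advance, so the whole recursion is a single stochastic logging policy.

The estimator (3) has the bias of the most accurate measurements $v_0$, although each child makes such a measurement for only one digit per replicate. This leads to the following bound.

**Proposition 4.1 (Estimation Error Bound).** *Let $\Gamma\le n$ and $C\in\mathcal C_m$. With probability at least $1-n^{-3}$, the experiment $\mathsf E(C,j,s)$ satisfies*

$$\max_{i\in[\kappa_m]}\big|\hat U(C,ji)-U(C,ji)\big|\le(5\Lambda^2)^M\sqrt{\frac{K_mP(C)}{s}}.$$

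The proof is in Appendix A.1. The bound has no factor for the number of leaves in $C$, even though $U(C,ji)$ optimizes over a separate digit on each of them.

### 4.3 Learning strategy

The estimates suffice to choose the digit of $C$, but not the digits of its descendants. We therefore use one deployment per level.

> **Algorithm 1: Ranked sequential design**
>
> **Input:** a nested class of depth $M$ and a budget $n$. Set $s=n/(2M)$.
>
> **For** $m=1$ to $M$:
> 1. For each $C\in\mathcal C_m$, let $j(C)$ be the word already chosen on the strict ancestors of $C$.
> 2. Draw $N_m\sim\mathrm{Poisson}(s)$. Collect $\min(N_m,\lfloor n/M\rfloor)$ samples, passing the contexts in $C$ to $\mathsf E(C,j(C),s)$.
> 3. Attach to each $C\in\mathcal C_m$ a digit $i$ that minimizes $\hat U(C,j(C)i)$.
>
> **Return** the resulting nested policy $\hat\pi$.

The algorithm does not need to know $P$. For fixed $M$, its running time is polynomial in $n$ and $\Gamma$.

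### 4.4 Excess risk and regret upper bounds

**Proposition 4.2 (Excess Risk Bound).** *For every nested class of depth $M$, Algorithm 1 uses $M$ deployments and satisfies*

$$\mathbb E[L(\hat\pi)]-L_{\rm nest}\lesssim(\log n)^{2M}\sqrt{\Gamma/n}.$$

Algorithm 1 pays no attention to the cost of its exploration. To control the regret, we keep an incumbent policy and abandon the test of an action once it is seen to be worse than the incumbent. We then only need to estimate nonnegative gains over the incumbent, and constant relative accuracy is enough. Each epoch closes a constant fraction of the remaining gap.

**Proposition 4.3 (Regret Bound).** *For every nested class of depth $M$, there is a polynomial-time design with $O(\log^2n)$ deployments that collects $n$ samples and satisfies*

$$\mathbb E\Big[\sum_m n_m\big(L(\pi_m)-L_{\rm nest}\big)\Big]\lesssim(\log n)^{M+2}\sqrt{\Gamma n}.$$

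These propositions are proved in Appendices A.2 and A.3.

## 5. Minimax Analysis

We now return to Lipschitz policies and state our main results. Define

$$w_m=\frac{p^{M-m}k^{m-1}}{\sum_{i=1}^Mp^{M-i}k^{i-1}}\qquad(1\le m\le M).$$

With $D_M$ as in the abstract, these weights satisfy

$$\sum_m w_m=1,\qquad kw_m=pw_{m+1},\qquad D_M=k+pw_1.\tag{4}$$

To reach accuracy $\varepsilon$, deployment $m$ refines both contexts and actions by the factor $\varepsilon^{w_m}$. The middle identity in (4) makes the number of candidate regions at each level comparable to the number of children available to rate them. The resulting nested class has $\Gamma\lesssim\varepsilon^{-D_M}$, and this schedule is optimal.

**Proposition 5.1 (Minimax Excess Risk).** *For all integers $p,k,M\ge1$,*

$$\frac{n^{-1/(2+D_M)}}{\log n}\;\lesssim\;\mathcal E_M(n)\;\lesssim\;n^{-1/(2+D_M)}(\log n)^{2M}.$$

**Proposition 5.2 (Minimax Regret).** *Let $D=\max(p,k)$. For every fixed $M\ge1$,*

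$$\frac{n^{\frac{D+1}{D+2}}}{\log n}\;\lesssim\;n\,\mathcal E_\infty(n)\;\le\;\mathcal R(n)\;\lesssim\;n^{\frac{D_M+1}{D_M+2}}(\log n)^{M+2},$$

*and the upper bound is attained with $O(\log^2n)$ deployments. Since $D_M\to D$,*

$$\mathcal E_\infty(n)=n^{-\frac1{D+2}+o(1)}\qquad\text{and}\qquad\mathcal R(n)=n^{\frac{D+1}{D+2}+o(1)}.$$

The upper bounds are proved in Appendix A.4 and the lower bounds in Appendix B.

**Discussion.** We have $D_1=p+k$. If $p=k$, then $D_M=p+p/M$. Otherwise

$$D_M=D+\frac{|p-k|}{(D/\min(p,k))^M-1}.$$

In both cases $D_M$ decreases strictly. Hence $M+1$ deployments beat every design with $M$ deployments by a power of $n$. Table 1 gives some values.

| $(p,k)$ | $M=1$ (CRM) | $M=2$ | $M=3$ | $M=\infty$ | Earlier regret | Minimax regret |
|---|---|---|---|---|---|---|
| $(1,1)$ | $n^{-1/4}$ | $n^{-2/7}$ | $n^{-3/10}$ | $n^{-1/3}$ | $n^{3/4}$ | $n^{2/3}$ |
| $(2,1)$ | $n^{-1/5}$ | $n^{-3/13}$ | $n^{-7/29}$ | $n^{-1/4}$ | $n^{4/5}$ | $n^{3/4}$ |
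| $(4,4)$ | $n^{-1/10}$ | $n^{-1/8}$ | $n^{-3/22}$ | $n^{-1/6}$ | $n^{9/10}$ | $n^{5/6}$ |

*Table 1. Minimax excess risk with $M$ deployments, and regret, up to factors $n^{o(1)}$.*

The lower bounds hold even when $P$ is uniform, the loss is Lipschitz in both arguments, and $\Pi$ contains a policy that is optimal at every context. Misspecification and ignorance of $P$ therefore cost nothing in the exponent. When $p\le k$, the regret exponent does not depend on $p$. For instance, a seller who observes one feature per customer can compete with all 1-Lipschitz price rules at the exponent $2/3$ needed to compete with one fixed price.

## 6. Discussions

We have found the minimax exponent for learning against Lipschitz policies with any number of deployments, and the minimax exponent of the regret. Redeployment improves the rate without any margin or error bound condition, because it lets nearby contexts share the search for good actions.

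The results have limits. The logarithmic factors and constants grow with $M$, which is the source of the $o(1)$ in Proposition 5.2, and we have not evaluated the designs numerically. The returned policy is piecewise constant and need not be Lipschitz. The upper bounds use i.i.d. contexts and a fixed loss distribution, so they do not settle the adversarial problem of Cesa-Bianchi et al. (2017). We also leave open the rates for smoother policies and the exact regret for a fixed number of deployments.

## References

Abbasi-Yadkori, Y., Bartlett, P., Gabillon, V., Malek, A., and Valko, M. Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*, 2018.

Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., and Schapire, R. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.

Andoni, A., Krauthgamer, R., and Onak, K. Polylogarithmic approximation for edit distance and the asymmetric query complexity. *FOCS*, 2010.

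Andoni, A., Krauthgamer, R., and Onak, K. Streaming algorithms via precision sampling. *FOCS*, 2011.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

Backurs, A., Blum, A., and Gupta, N. Active local learning. *COLT*, 2020.

Bottou, L., et al. Counterfactual reasoning and learning systems: The example of computational advertising. *JMLR*, 2013.

Cesa-Bianchi, N., Gaillard, P., Gentile, C., and Gerchinovitz, S. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

Duffield, N., Lund, C., and Thorup, M. Learn more, sample less: Control of volume and variance in network measurement. *IEEE Transactions on Information Theory*, 2005.

Gao, Z., Han, Y., Ren, Z., and Zhou, Z. Batched multi-armed bandits problem. *NeurIPS*, 2019.

Giles, M. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

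Girard, S., et al. Fast best-in-class regret for contextual bandits. arXiv:2510.15483, 2025.

Jiang, R. and Ma, C. Batched nonparametric contextual bandits. *IEEE Transactions on Information Theory*, 2025.

Kallus, N. and Zhou, A. Policy evaluation and optimization with continuous treatments. *AISTATS*, 2018.

Kearns, M., Mansour, Y., and Ng, A. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

Kleinberg, R. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.

Kleinberg, R. and Leighton, T. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

Kong, W., Brunskill, E., and Valiant, G. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.

Krishnamurthy, A., Langford, J., Slivkins, A., and Zhang, C. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *JMLR*, 2020.

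Lu, T., Pál, D., and Pál, M. Contextual multi-armed bandits. *AISTATS*, 2010.

Maiti, A., Xu, Y., and Jamieson, K. On the power of adaptivity for ε-best arm identification in linear bandits. Preprint, 2026.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. Batched bandit problems. *Annals of Statistics*, 2016.

Rhee, C.-H. and Glynn, P. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

Slivkins, A. Contextual bandits with similarity information. *JMLR*, 2014.

Swaminathan, A. and Joachims, T. Counterfactual risk minimization: Learning from logged bandit feedback. *ICML*, 2015.

Zenati, H., Diemert, E., Martin, M., Mairal, J., and Gaillard, P. Sequential counterfactual risk minimization. *ICML*, 2023.

---

# Appendix

Appendix A proves the upper bounds, first for nested classes and then for Lipschitz policies. Appendix B proves the lower bounds. Propositions 4.2 and 4.3 are trivial when $\Gamma>n$, so we assume $\Gamma\le n$ in their proofs.

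## A. Analysis details

### A.1 Estimation error bound

**Proof of Proposition 4.1.** We use the following consequence of Hoeffding's inequality. If $\Lambda$ independent variables each lie in a given interval with probability at least $3/4$, then their median lies in it with probability at least $1-e^{-\Lambda/8}$.

We show by downward induction on $m$ that

$$\max_i|\hat U(C,ji)-U(C,ji)|\le(5\Lambda^2)^{M-m+1}\sqrt{K_mP(C)/s}\tag{5}$$

fails with probability at most $\delta_m=(2\Lambda^2)^{M-m}K_m^2e^{-\Lambda/8}$. This suffices, because $\delta_m\le n^2e^{-\Lambda/16}\le n^{-3}$. Note that (5) implies the same bound on $|\hat V(C,j)-V(C,j)|$.

**Base step.** Let $m=M$. By Poisson splitting, the replicates are independent, with mean $U(C,ji)$ and variance at most $\Lambda\kappa_MP(C)/s$. By Chebyshev's inequality, each is within $2\sqrt{\Lambda\kappa_MP(C)/s}$ of its mean with probability at least $3/4$. Taking medians and a union bound over $i$ gives the claim.

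**Induction step.** Let $m<M$ and $\kappa=\kappa_m=2^J$. Since $\kappa\le n$, we have $J+1\le\Lambda$.

Condition on the rankings drawn by $\mathsf E(C,j,s)$ for the children of $C$. By Poisson splitting, the subexperiments that are run receive independent Poisson samples with the stated rates $s_l$. For the analysis, also run an independent virtual copy of every subexperiment $(C',i,\nu,l)$ that was not selected. The conditional law of the complete array of outputs does not depend on the rankings. The array is therefore independent of them.

The array has at most $B_{m+1}\kappa\Lambda(J+1)\le\kappa^2\Lambda^2$ entries, and $s_l\ge s/(\Lambda^22^l)$. By induction, except with probability $\kappa^2\Lambda^2\delta_{m+1}$, all entries satisfy

$$|v_l(C')-V(C',ji)|\le2^{l/2}e(C'),\qquad e(C')=(5\Lambda^2)^{M-m}\Lambda\sqrt{K_{m+1}P(C')/s}.$$

Now condition on such an array, so that only the rankings are random. Put $E^2=\sum_{C'}e(C')^2$.

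The indicator in (3) has mean $2^{l-J}$. The sum therefore telescopes in expectation, and $\hat U_\nu(C,ji)$ has mean $\sum_{C'}v_0(C')$. By Cauchy–Schwarz, this differs from $U(C,ji)$ by at most

$$\sum_{C'}e(C')\le\sqrt{B_{m+1}}\,E\le\sqrt\kappa\,E.$$

For fixed $l$, the terms of (3) are independent across children. Their sum has variance at most

$$\sum_{C'}2^{J-l}\big(v_l(C')-v_{l+1}(C')\big)^2\le(1+\sqrt2)^2\kappa E^2\le6\kappa E^2.$$

By the triangle inequality in $L^2$, the standard deviation of $\hat U_\nu(C,ji)$ is at most $J\sqrt{6\kappa}\,E$. With probability at least $3/4$, its error is thus at most

$$(1+2\sqrt6J)\sqrt\kappa\,E\le5\Lambda\sqrt\kappa\,E,$$

which is the right-hand side of (5).

The replicates are conditionally independent, since they use independent rankings. Taking medians and a union bound over $i$, the total failure probability is at most $\kappa^2\Lambda^2\delta_{m+1}+\kappa e^{-\Lambda/8}\le\delta_m$. ∎

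### A.2 Excess risk bound

**Proof of Proposition 4.2.** By Chebyshev's inequality, $N_m>2s=n/M$ has probability at most $1/s$. Up to an additive error $M/s\lesssim1/n$, we may therefore analyze the algorithm with untruncated Poisson batches.

Apply Proposition 4.1 to each cell, conditionally on the earlier deployments. There are at most $Mn$ cells, so all the bounds hold except with probability $Mn^{-2}$.

Let $i(C)$ be the digit chosen for $C$, and set

$$\Phi_0=L_{\rm nest},\qquad\Phi_m=\sum_{C\in\mathcal C_m}U\big(C,j(C)i(C)\big).$$

By (2), $\Phi_{m-1}=\sum_{C\in\mathcal C_m}V(C,j(C))$ and $\Phi_M=L(\hat\pi)$. Minimizing $\hat U$ in place of $U$ loses at most twice the estimation error. Hence, by Cauchy–Schwarz and (1),

$$\Phi_m-\Phi_{m-1}\le2(5\Lambda^2)^M\sum_{C\in\mathcal C_m}\sqrt{K_mP(C)/s}\le2(5\Lambda^2)^M\sqrt{\Gamma/s}.$$

Summing over $m$ proves the result, since the excess risk is at most one on the failure event. ∎

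### A.3 Regret analysis

**Proof of Proposition 4.3.** We describe the design along with its analysis. It stops as soon as $n$ samples have been collected. We work on the event that all the concentration bounds below hold, and bound its failure probability at the end.

**Step: Bounding the masses of the cells.** Let $N=|\mathcal C_M|\le\Gamma$. The first deployment plays a fixed action for $\Lambda N$ rounds, at a regret of at most $\Lambda\sqrt{\Gamma n}$. With $\hat P$ the empirical distribution of its contexts, set

$$\bar P(c)=2\hat P(c)+1/N$$

for each leaf $c$. Extend $\bar P$ additively to all cells, so that $\bar P(\mathcal X)=3$. Chernoff's bound, applied to the leaves with $P(c)>1/N$, shows that $\bar P(c)\ge P(c)$ for all $c$, except with probability $Ne^{-\Lambda/8}$.

**Step: Defining an epoch.** An epoch starts from a deterministic incumbent policy $h$ and an integer batch size $s\le2n$. For a leaf $c$ and a word $j$ of length $M$, the gain over the incumbent is

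$$\mu(c,j)=\mathbb E\big[\mathbf 1\{x\in c\}\big(\ell(x,h(x))-\ell(x,a(j))\big)\big].$$

In analogy with (2), set $G(c,j)=\mu(c,j)_+$ at the leaves, and define recursively

$$G^*(C,j)=\max_iG(C,ji),\qquad G(C,ji)=\sum_{C'\text{ child of }C}G^*(C',ji).$$

Following the digits of a best nested policy shows that

$$\Psi_0:=\sum_{C\in\mathcal C_1}G^*(C,\emptyset)\ge\big(L(h)-L_{\rm nest}\big)_+.\tag{6}$$

The epoch has $M$ passes, each made of $\Lambda$ deployments of size $s$. Pass $m$ chooses the digits of the cells of $\mathcal C_m$. It considers only words that extend the digits chosen in the earlier passes of the epoch. The next three steps describe pass $m$.

**Step: Assigning precisions.** For $m\le l<M$, each cell $C'\in\mathcal C_{l+1}$ draws a fresh independent uniform ranking of $[\kappa_l]$. Let $u_{C'}(i)$ be the rank of $i$ divided by $\kappa_l$. For $C\in\mathcal C_m$ and its current word $j$, set

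$$\tau(C,j)=\tau_C:=\sqrt{2\Lambda K_m\bar P(C)/s}.$$

Propagate precisions from each cell to its children by

$$\tau(C',ji)=\tau(C,j)\big(u_{C'}(i)+\gamma_{C'}\big),\qquad\gamma_{C'}=\bar P(C')/\bar P(C).$$

At a leaf, a word of length $M$ inherits the precision of its first $M-1$ digits.

For every ranking of $[\kappa_l]$ and every $\gamma>0$,

$$\sum_i\frac1{(u(i)+\gamma)^2}\le\kappa_l\int_0^\infty\frac{du}{(u+\gamma)^2}=\frac{\kappa_l}\gamma,\qquad\sum_i\frac1{u(i)+\gamma}\le\sum_{r=1}^{\kappa_l}\frac{\kappa_l}r\le\kappa_l\Lambda.$$

Along the path from $C\in\mathcal C_m$ to a leaf $c$, the factors $\gamma$ multiply to $\bar P(c)/\bar P(C)$. Sums over words of length $M$ factor over the digits. We obtain

$$\sum_j\Big(\frac{\bar P(c)}{\tau(c,j)}\Big)^2\le\frac{K_m\bar P(c)\bar P(C)}{\tau_C^2}=\frac{s\bar P(c)}{2\Lambda},\tag{7}$$

and, using Cauchy–Schwarz and (1),

$$\sum_{c,j}\frac{\bar P(c)}{\tau(c,j)}\le\Lambda^M\sum_{C\in\mathcal C_m}\frac{K_m\bar P(C)}{\tau_C}\le\Lambda^M\sqrt{\Gamma s}.\tag{8}$$

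**Step: Testing the leaves.** Let $d_e(c)=2^{-e}\bar P(c)$ and $\hat\mu_0(c,j)=0$. All pairs $(c,j)$ are active at stage $0$. A pair is active at stage $e\in[\Lambda]$ if it was active at stage $e-1$ and

$$d_e(c)\ge\tau(c,j)\qquad\text{and}\qquad\hat\mu_{e-1}(c,j)\ge-d_{e-1}(c).$$

Stage $e$ is one deployment. On a context in $c$, it selects each active word $j$ with probability

$$q_e(c)=\frac{\Lambda4^e}{s\bar P(c)}$$

and plays $a(j)$. With the remaining probability it follows $h$. An active pair has $2^e\le\bar P(c)/\tau(c,j)$. By (7), the selection probabilities thus sum to at most $1/2$. Equation (7) also gives $4^e\le n$ for an active pair, so no pair is active at stage $\Lambda$.

For each active pair, let $\hat\mu_e(c,j)$ be the difference between the inverse propensity estimates of the two expectations in $\mu(c,j)$, computed from this batch and the recorded selections. Each estimate averages $s$ independent terms in $[-1/q_e(c),0]$, with second moment at most $\bar P(c)/q_e(c)$. By Bernstein's inequality, each has error above $d_e(c)/2$ with probability at most

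$$2\exp\Big(-\frac{s\,q_e(c)\,d_e(c)^2}{10\bar P(c)}\Big)=2e^{-\Lambda/10}.$$

We may thus assume that $|\hat\mu_e-\mu|\le d_e$ for all active pairs. This also holds at $e=0$.

With $e$ the last stage at which $(c,j)$ is active, set $\hat G(c,j)=(\hat\mu_e-d_e)_+$. If $\hat\mu_e<-d_e$, then $\mu<0$ and $\hat G=G=0$. Otherwise the pair stopped because $d_e<2\tau$. In both cases,

$$G(c,j)-4\tau(c,j)\le\hat G(c,j)\le G(c,j).\tag{9}$$

A pair active at stage $e\ge1$ has $\mu\ge-2d_{e-1}=-4d_e$. During that stage, it adds at most $4s\,q_ed_e=4\Lambda2^e$ to the regret relative to $h$. Summing over the stages and using (8), the regret of the pass relative to $h$ is at most

$$8\Lambda\sum_{c,j}\frac{\bar P(c)}{\tau(c,j)}\le8\Lambda^{M+1}\sqrt{\Gamma s}.\tag{10}$$

**Step: Aggregating the gains.** For $t>0$ and $v\ge0$, let

$$\psi_t(v,u)=\max(v,t)\,\mathbf 1\{v\ge tu\}.$$

This function is nondecreasing in $v$. Let $u$ be uniform on $\{1/\kappa,2/\kappa,\dots,1\}$. If $v\ge t$, then $\psi_t(v,u)=v$. If $v<t$, then $\psi_t(v,u)\in\{0,t\}$, and its mean lies in $[v-t/\kappa,v]$.

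For $X\in[0,1]$, convexity gives $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Consider at most $\kappa$ fixed values $v_b\ge0$ and independent variables $u_b$ as above. Applying the exponential Markov inequality to the random terms, each of the two bounds

$$\frac12\sum_bv_b-\frac t2-\Lambda t\;\le\;\sum_b\psi_t(v_b,u_b)\;\le\;2\sum_bv_b+\Lambda t\tag{11}$$

fails with probability at most $e^{-\Lambda}$.

Put $\alpha_l=8^{l-M}$ and $\beta_l=4(2\Lambda)^{M-l}$, and write $\hat G^*(C,j)=\max_i\hat G(C,ji)$. For $l=M-1,\dots,m$, for $C\in\mathcal C_l$ and for $j$ of length $l-1$, the design computes

$$\hat G(C,ji)=\frac12\Big(\sum_{C'\text{ child of }C}\psi_t\big(\hat G^*(C',ji),u_{C'}(i)\big)-\Lambda t\Big)_+,\qquad t=\beta_{l+1}\tau(C,j).$$

We claim that, for $C\in\mathcal C_l$ and $m\le l\le M$,

$$\alpha_lG(C,ji)-\beta_l\tau(C,j)\le\hat G(C,ji)\le G(C,ji).\tag{12}$$

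For $l=M$ this is (9). For $l<M$, write

$$v_{C'}=G^*(C',ji),\qquad\hat v_{C'}=\hat G^*(C',ji),\qquad v'_{C'}=\tfrac12\big(\alpha_{l+1}v_{C'}-t\gamma_{C'}\big)_+.$$

Given the history before the pass and the rankings of $C$ and its ancestors, the numbers $t$, $v_{C'}$ and $v'_{C'}$ are fixed. The variables $u_{C'}(i)$ are then independent and uniform, and there are at most $B_{l+1}\le\kappa_l$ of them. So (11) applies to $v$ and to $v'$. We do not need $\hat v$ to be independent of the rankings.

By induction,

$$\alpha_{l+1}v_{C'}-t\big(u_{C'}(i)+\gamma_{C'}\big)\le\hat v_{C'}\le v_{C'}.$$

The upper bound in (12) follows from the monotonicity of $\psi_t$ and from (11) applied to $v$.

For the lower bound, if $v'_{C'}\ge tu_{C'}(i)$, then $\hat v_{C'}\ge2v'_{C'}-tu_{C'}(i)\ge v'_{C'}$. Otherwise $\psi_t(v'_{C'},u_{C'}(i))=0$. In both cases,

$$\psi_t(\hat v_{C'},u_{C'}(i))\ge\psi_t(v'_{C'},u_{C'}(i)).$$

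Since the $\gamma_{C'}$ sum to one, $\sum_{C'}v'_{C'}\ge(\alpha_{l+1}G(C,ji)-t)/2$. Applying (11) to $v'$ gives

$$\hat G(C,ji)\ge\frac{\alpha_{l+1}}8G(C,ji)-\Big(\Lambda+\frac38\Big)t\ge\alpha_lG(C,ji)-\beta_l\tau(C,j).$$

This proves (12).

**Step: Obtaining a recurrence relation.** Pass $m$ attaches to each $C\in\mathcal C_m$ a digit that maximizes $\hat G(C,ji)$. Let $\Psi_m$ and $\hat\Psi_m$ be the sums over $\mathcal C_m$ of $G$ and $\hat G$ at the chosen words. We have $\Psi_{m-1}=\sum_{C\in\mathcal C_m}G^*(C,j)$, and (1) gives $\sum_C\tau_C\le\sqrt{6\Lambda\Gamma/s}$. Thus (12) yields

$$\Psi_m\ge\hat\Psi_m\ge8^{-M}\Psi_{m-1}-4(2\Lambda)^M\sqrt{6\Lambda\Gamma/s}.$$

After pass $M$, the new incumbent $h'$ plays the chosen action on the leaves where its $\hat G$ is positive, and follows $h$ elsewhere. On these leaves $\mu\ge\hat G$ by (9), so $L(h)-L(h')\ge\hat\Psi_M\ge0$.

Write $\Delta(h)=(L(h)-L_{\rm nest})_+$. Iterating the last display and using (6),

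$$\Delta(h')\le(1-\theta)\Delta(h)+\frac{\xi}{\sqrt s},\qquad\theta=8^{-M^2},\quad\xi=4M(2\Lambda)^M\sqrt{6\Lambda\Gamma}.\tag{13}$$

**Step: Conclusion.** Start from a constant policy $h_0$, and run epoch $r=0,1,\dots$ with $s_r=\lceil(1+\theta)^r\rceil$. Every epoch that starts has $s_r\le2n$. There are therefore $O(\log n)$ epochs and $O(\log^2n)$ deployments, and $\sum_r\sqrt{s_r}\lesssim\sqrt n$.

By (13), the sequence $X_r=(1+\theta)^{r/2}\Delta(h_r)$ satisfies $X_0\le1$ and $X_{r+1}\le(1-\theta/2)X_r+2\xi$. Hence $X_r\le4\xi/\theta$, and $\Delta(h_r)\lesssim\xi/\sqrt{s_r}$. With (10), the regret of epoch $r$, whether or not it is completed, is at most

$$M\Lambda s_r\Delta(h_r)+8M\Lambda^{M+1}\sqrt{\Gamma s_r}\lesssim\Lambda^{M+2}\sqrt{\Gamma s_r}.$$

Summing over $r$ gives the stated bound.

It remains to bound the failure probability. There are at most $n$ deployments, and at most $MNK_1\le Mn^2$ pairs of a cell and a word. We have therefore used $O(n^3)$ concentration bounds, each failing with conditional probability at most $2e^{-\Lambda/10}\le2n^{-8}$. The failure event contributes $O(1)$ to the expected regret. The same count shows that the running time is polynomial. ∎

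### A.4 From nested policies to Lipschitz policies

**Proof of the upper bounds in Propositions 5.1 and 5.2.** Set

$$z=\frac{\log_2n}{2+D_M},\qquad b_m=\lceil w_mz\rceil,\qquad\rho_0=1,\qquad\rho_m=2^{-(b_1+\dots+b_m)}.$$

**Step: Building the class.** Let $\mathcal C_m$ be the partition of $\mathcal X$ into dyadic cubes of side $\rho_m$, so that $B_m=2^{pb_m}$. Let $\kappa_m=2^{k(b_m+1)+p}$. By (4),

$$pb_{m+1}\le pw_{m+1}z+p=kw_mz+p\le kb_m+p,$$

so $\kappa_m\ge B_{m+1}$.

Fix surjections $g_m$ from $[\kappa_m]$ onto $\{0,\dots,2^{b_m+1}-1\}^k$. Define $a(j_1,\dots,j_M)=\sum_m\rho_m\,g_m(j_m)$, with each coordinate clipped at one. By (4),

$$\Gamma\lesssim2^{(pw_1+k)z}=n^{D_M/(2+D_M)}.$$

**Step: Approximating a Lipschitz policy.** Let $\pi\in\Pi$. For $C\in\mathcal C_m$ with $m\ge1$, let $a_C$ be the coordinatewise infimum of $\pi$ on $C$, rounded down to multiples of $\rho_m$. For the cell of $\mathcal C_0$, set $a_C=0$. Every coordinate of $\pi(x)-a_C$ then lies in $[0,2\rho_m)$ when $x\in C\in\mathcal C_m$.

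If $C'\in\mathcal C_m$ is a child of $C$, then $a_C\le a_{C'}\le\pi(x)$ for $x\in C'$. Hence $(a_{C'}-a_C)/\rho_m$ belongs to the range of $g_m$. The policy that plays $a_c$ on each leaf $c$ is therefore nested. By Assumption 3.1, its risk is at most $L(\pi)+2\rho_M$. It follows that

$$L_{\rm nest}\le L^*+2n^{-1/(2+D_M)}.$$

Since $\sqrt{\Gamma/n}\lesssim n^{-1/(2+D_M)}$, Propositions 4.2 and 4.3 give the two upper bounds.

Finally, any design that collects $n$ samples can return the mixture $\sum_m(n_m/n)\pi_m$. This shows that $n\,\mathcal E_\infty(n)\le\mathcal R(n)$. ∎

## B. Lower bounds

### B.1 A random Lipschitz policy

Let $P$ be uniform on $\mathcal X$. Fix an integer $H\ge1$, and set

$$\lambda=\frac1{2H},\qquad\varepsilon=\frac\lambda4\,2^{-H}.$$

Starting from $\mathcal X$ at level $0$, replace each cube of side $\sigma_l$ by its $2^p$ corner subcubes of side $\sigma_{l+1}=(1-\lambda)\sigma_l/2$. The cubes of level $H$ are the leaves. Since $(1-\lambda)^H\ge1/2$, we have $2^{-l-1}\le\sigma_l\le2^{-l}$. Distinct children of a cube of level $l$ are at distance at least $\lambda\sigma_l$.

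Give each cube $C$ of levels $1,\dots,H$ an independent uniform label $\omega_C\in\{0,1\}^k$. For a leaf $c$ with ancestors $C_0\supset C_1\supset\dots\supset C_H=c$, define

$$a_c=\frac\lambda2\sum_{l=1}^H2^{-l}\omega_{C_l}.$$

Distinct label sequences along the path give actions at distance at least $2\varepsilon$. Any action is therefore at distance less than $\varepsilon$ from at most one of them.

If the last common ancestor of two distinct leaves has level $l$, their actions differ by at most $\lambda2^{-l-1}\le\lambda\sigma_l$. The map equal to $a_c$ on each leaf $c$ is thus 1-Lipschitz. McShane's extension, applied to each coordinate and clipped to $[0,1]$, extends it to a policy $\pi_\omega\in\Pi$.

Let the losses take values in $\{-1,0\}$, with mean $-1/2$ outside the leaves and

$$\ell_\omega(x,a)=-\frac12-\min\big\{\operatorname{dist}(x,\partial c),\ (\varepsilon-\|a-a_c\|)_+\big\}\qquad\text{for }x\in c.$$

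This function is 1-Lipschitz in each argument, and $\pi_\omega$ minimizes it at every context.

The core of a leaf is the set of its points at distance at least $\varepsilon$ from its boundary. It is a cube of side $\sigma_H-2\varepsilon\ge2^{-H-2}$, so the $2^{pH}$ cores have total mass at least $4^{-p}$. Let $\mathrm{miss}(c)$ be the probability that $\|a-a_c\|\ge\varepsilon$ when $x$ is uniform on the core of $c$ and $a\sim\hat\pi(\cdot|x)$. Then

$$L(\hat\pi)-L^*\ge\varepsilon\sum_cP(\text{core of }c)\,\mathrm{miss}(c).\tag{14}$$

### B.2 Censoring the signal around a leaf

**Proof of the lower bounds in Propositions 5.1 and 5.2.** Fix a design and a leaf $c$ with ancestors $C_0,\dots,C_H$. Let $\mathbb P$ be the joint law of $\omega$ and of the full transcript, including the randomness and the output of the design.

We compare $\mathbb P$ with a law $\mathbb Q$ in which, during each deployment, the mean loss is reset to $-1/2$ on a prescribed ancestor of $c$. We say that this ancestor is censored.

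The label $\omega_c$ affects the losses only inside $c$. Under $\mathbb Q$, it is therefore independent of the transcript and of the other labels, and

$$\mathbb E_{\mathbb Q}[\mathrm{miss}(c)]\ge1-2^{-k}\ge1/2.$$

If $\mathrm{KL}(\mathbb Q\|\mathbb P)\le1/8$, Pinsker's inequality gives $\mathbb E_{\mathbb P}[\mathrm{miss}(c)]\ge1/4$. If such a $\mathbb Q$ exists for every leaf, then (14) gives

$$\mathbb E_{\mathbb P}\big[L(\hat\pi)-L^*\big]\ge4^{-p-1}\varepsilon\gtrsim2^{-H}/H.\tag{15}$$

Call an observation a hit if its context lies in a leaf $c'$ inside the currently censored cube and its action satisfies $\|a-a_{c'}\|<\varepsilon$. The conditional laws under $\mathbb P$ and $\mathbb Q$ differ only for the loss observed at a hit. There, the divergence is at most $-\frac12\log(1-4\varepsilon^2)\le4\varepsilon^2$. By the chain rule,

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le4\varepsilon^2\,\mathbb E_{\mathbb Q}[\text{number of hits}].\tag{16}$$

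**Step: Designs with $M$ deployments.** Let $W_0=0$, $W_m=w_1+\dots+w_m$ and $l_m=\lfloor W_m(H-1)\rfloor$. During deployment $m$, censor $C_{l_m}$.

These cubes decrease with $m$. The cube $C_{l_{m-1}}$ has thus been contained in the censored cube in every deployment before the $m$-th. Under $\mathbb Q$, the labels of its strict descendants remain independent and uniform given the other labels, the earlier batches and $(\pi_m,n_m)$.

A context of batch $m$ falls in $C_{l_m}$ with probability at most $2^{-pl_m}$. If it falls in a leaf $c'$ of this cube, the last $H-l_{m-1}$ labels that define $a_{c'}$ are uniform and independent of the chosen action. A hit then has probability at most $2^{-k(H-l_{m-1})}$.

By (4), the quantity $pW_m+k(1-W_{m-1})$ equals $D_M$ for $m=1$ and does not change with $m$. Therefore

$$pl_m+k(H-l_{m-1})\ge D_M(H-1)-p.$$

Using $n_m\le n$ and $\varepsilon\le2^{-H}$ in (16), we obtain

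$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le4Mn\varepsilon^2\,2^{\,p-D_M(H-1)}\lesssim n\,2^{-(2+D_M)H}.$$

We can thus choose $H$, independently of the design and of the leaf, so that the divergence is at most $1/8$ and $2^H\lesssim n^{1/(2+D_M)}$. Then $H\lesssim\log n$. Since the worst case over $\omega$ is at least the average, (15) proves the lower bound of Proposition 5.1.

**Step: Designs with unrestricted deployments.** Censor the same cube $C_l$ at all times, with $l=0$ if $k\ge p$ and $l=H-1$ otherwise. Under $\mathbb Q$, the labels of its strict descendants are independent of the whole transcript and of the other labels. Each observation is therefore a hit with probability at most

$$2^{-pl-k(H-l)}\le2^{-D(H-1)}.$$

By (16), $\mathrm{KL}(\mathbb Q\|\mathbb P)\lesssim n\,2^{-(2+D)H}$. Choosing $H$ as before, with $D$ in place of $D_M$, (15) gives

$$\mathcal E_\infty(n)\gtrsim\frac{n^{-1/(2+D)}}{\log n}.$$

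This is the lower bound of Proposition 5.2. ∎
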